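# Best of Both Worlds without Phases: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Müller, Schneider, Skoulakis, Viano and Cevher (2025) proved that a bandit learner can have regret at most $1$ against a given strategy that plays every action with probability at least $\delta$, and regret $\tilde O(\delta^{-1}\sqrt T)$ against all other strategies. We give a short, self-contained proof of this guarantee. In place of their phased algorithm, we run exponential weights once and shrink every weight except the comparator's by a fixed factor in each round. The total weight is then a supermartingale, and both bounds follow from Jensen's inequality. The argument gives the sharper rate $\tilde O(\sqrt{T/\delta})$ and applies unchanged to extensive-form games.

## 1 Introduction

Suppose Alice meets Bob $T$ times in a zero-sum game of value zero, and sees only the cost of the moves she actually makes. A min-max strategy protects her from any expected loss, but may earn nothing from Bob's mistakes. A no-regret algorithm profits from a persistently weak Bob, but may lose on the order of $\sqrt T$ while it learns.

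Müller et al. (2025) showed that she can have both advantages. Their main result (their Theorem 3.1) takes a *comparator* strategy $\mu^c$ that gives each action probability at least $\delta$. It provides an algorithm whose expected regret $\mathcal R$ satisfies
$$\mathcal R(\mu^c)\le 1\qquad\text{and}\qquad \max_\mu \mathcal R(\mu)\le \tilde O\big(\delta^{-1}\sqrt T\big).\tag{1}$$
If $\mu^c$ is a min-max strategy, Alice thus risks a single unit in expectation.

Their algorithm mixes $\mu^c$ with mirror descent. Whenever $\mu^c$ appears to be poor, it restarts and doubles the mixing coefficient. The proof combines a pathwise mirror descent bound, a lemma for the rounds within a phase, a lemma for leaving a phase, and a separate Exp3 bound for the last phase. For extensive-form games it also needs the analyses of two different dilated regularizers. This leads to the following question.

> **Question 1.** Do both guarantees in (1) follow from a single potential argument?

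**Contributions.** We show that they do.

- For normal-form games (NFGs), we prove (1) under the same hypotheses, with the second bound improved to $\tilde O(\sqrt{T/\delta})$ (Section 3). The proof has no phases, restarts or case distinctions. It takes for granted only Jensen's inequality and the bound $e^y\le 1+y+y^2$ for $y\le1$.
- For extensive-form games (EFGs) with $X$ information sets and depth $H$, the same algorithm and the same two lemmas give $\mathcal R(\mu^c)\le 1$ and worst-case regret $\tilde O(H\sqrt{XT/\delta})$ (Section 4). This implies the bound $\tilde O(\delta^{-1}\sqrt{XH^3T})$ of their Theorem 4.1. The algorithm remains efficient.

Müller et al. state their theorems for the particular algorithms that attain these guarantees. We obtain the guarantees with a different algorithm and make no claim about theirs.

### 1.1 Related Work

Under *full information*, Even-Dar et al. (2008) gave two ways to obtain constant regret against a fixed comparator. One is Phased Aggression. The other, D-Prod, treats the comparator as an extra expert that holds almost all of the prior weight; see also Sani et al. (2014). We take our prior from D-Prod.

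Under *bandit feedback*, Lattimore (2015) showed that constant regret against a deterministic comparator forces linear worst-case regret. The adversarial results we know for mixed comparators all build on Phased Aggression. Besides Müller et al. (2025), the closest work is Prudent-Banker (Hu et al., 2026b), which pairs a modified phasing scheme with mirror descent adapted to delayed feedback. Its authors report guarantees that are optimal up to logarithms, so we claim no priority for the improved rate on the simplex. Hu et al. (2026a) also use phases, under full information.

Our algorithm is a variant of Exp4 (Auer et al., 2002). Centering the Exp4 estimates, so that the second-order term becomes a weighted sum of $\chi^2$-divergences, appears in Eldowa et al. (2024). Cancelling a second-order term through a correction in the update is a known device (Hazan and Kale, 2010; Chen et al., 2021). So is reading off regret bounds from a non-increasing sum of exponentials (Koolen and van Erven, 2015). Lattimore (2015) uses a constant handicap to favor one arm in stochastic bandits.

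The step we add is Lemma 3.1. It shows that the *whole* second-order term, including the comparator's own share, is at most a constant times the weight placed *outside* the comparator. The correction can therefore be deterministic, and the comparator can be exempt from it.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex in $\mathbb R^n$, and $e_i$ for its vertices. Logarithms are natural, and $\tilde O$ suppresses logarithmic factors.

**Safe Online Linear Minimization.** Alice's strategy set $\mathcal P$ is the convex hull of *pure strategies* $v_1,\dots,v_N\in\{0,1\}^{\mathcal Z}$, where $\mathcal Z$ is finite. She is given a comparator $\mu^c\in\mathcal P$ whose coordinates are all at least $\delta\in(0,1]$, and we set $v_0:=\mu^c$.

In round $t$, Alice picks $\mu^t\in\mathcal P$ and Bob picks a cost vector $c^t$. Both choices may depend on the past. We write $\mathbb E_t$ for the expectation given the past and these two choices. Alice's expected regret against $\mu\in\mathcal P$ is
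$$\mathcal R(\mu):=\sum_{t=1}^T\mathbb E\big[\langle\mu^t-\mu,c^t\rangle\big].$$

**Importance Weighting.** At the end of the round, Alice observes a random coordinate $z^t\in\mathcal Z$ and a random cost $\ell^t\in[0,C]$. Her strategies will always have positive coordinates, so for each $v\in\mathcal P$ she can compute
$$L^t(v):=\frac{v(z^t)}{\mu^t(z^t)},\qquad r^t(v):=\ell^t\big(1-L^t(v)\big).$$
These are the usual likelihood ratio and regret estimate. For each class of games, we will check that
$$\mathbb E_t[L^t(v)]=1\quad\text{and}\quad\mathbb E_t[r^t(v)]=\langle\mu^t-v,c^t\rangle\qquad\text{for all }v\in\mathcal P.\tag{IW}$$
The first identity gives $\mathbb E_t|r^t(v)|\le 2C$, so the estimates are integrable.

## 3 Normal-Form Games

### 3.1 From NFGs to Online Linear Minimization

In an NFG, Bob picks $c^t\in[0,1]^A$, while Alice draws an action $a^t\sim\mu^t\in\Delta_A$ and sees only $c^t(a^t)$. We take
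$$\mathcal Z=[A],\quad N=A,\quad v_a=e_a,\quad z^t=a^t,\quad \ell^t=c^t(a^t),\quad C=1.$$
Then $\mathbb E_t[L^t(v)]=\sum_a v(a)=1$ and $\mathbb E_t[r^t(v)]=\sum_a c^t(a)(\mu^t(a)-v(a))$, which is (IW).

### 3.2 Upper Bound

**Theorem 3.1.** *Let $\delta\in(0,1/A]$, and let $\mu^c\in\Delta_A$ satisfy $\mu^c(a)\ge\delta$ for all $a$. For any, possibly adaptive, costs $c^t\in[0,1]^A$, Algorithm 1 with $\eta=\sqrt{\delta/T}$ satisfies*
$$\mathcal R(\mu^c)\le1\qquad\text{and}\qquad\max_{\mu\in\Delta_A}\mathcal R(\mu)\le 1+\sqrt{T/\delta}\,\Big(1+\log\big(A\sqrt{T/\delta}\big)\Big).$$

Since $\delta^{-1/2}\le\delta^{-1}$, this implies (1). Once $\delta T$ exceeds a constant, it also matches, up to the logarithm, the lower bound $\Omega(\sqrt{T/\delta}-\delta^{-3/4}T^{1/4})$ that Müller et al. (2025, Theorem 3.2) prove for a suitable comparator.

**Our Algorithm.** Alice keeps one weight for the comparator and one for each pure strategy, and plays the weighted average. Before each round, the pure strategies pay a small proportional tax.

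---

**Algorithm 1: Taxed Exponential Weights**

**Input:** comparator $v_0=\mu^c$, margin $\delta$, learning rate $\eta\in(0,1/C]$.

**Initialize:** $\lambda:=\eta^2C^2/\delta$, $\;w_0\gets1$, and $w_i\gets\eta/N$ for $i\in[N]$.

**For** $t=1,\dots,T$:

1. *Tax.* Set $w_i\gets w_i/(1+\lambda)$ for $i=1,\dots,N$.
2. *Play.* Play $\mu^t=\sum_{i=0}^Nw_iv_i\big/\sum_{i=0}^Nw_i$ and observe $(z^t,\ell^t)$.
3. *Update.* Set $w_i\gets w_i\exp\big(\eta\, r^t(v_i)\big)$ for $i=0,\dots,N$.

---

As $w_0>0$ throughout, $\mu^t$ has positive coordinates.

**Regret Analysis.** We argue in the setting of Section 2 and assume only (IW), so that Section 4 can reuse both lemmas.

Fix a round $t$. Let $w_i$ be the weights used in Step 2, and abbreviate
$$S:=\sum_{i=1}^Nw_i,\qquad L_i:=L^t(v_i),\qquad r_i:=r^t(v_i).$$
Evaluating the definition of $\mu^t$ at the coordinate $z^t$ gives
$$\sum_{i=0}^Nw_iL_i=w_0+S,\qquad\text{and hence}\qquad\sum_{i=0}^Nw_ir_i=0.\tag{2}$$

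The first lemma bounds the noise in the estimates by a quantity that does not involve $w_0$.

**Lemma 3.1 (Variance).** *In every round, $\sum_{i=0}^Nw_i\,\mathbb E_t[r_i^2]\le C^2S/\delta$.*

*Proof.* Since $\delta v_i\le\mu^c$ in every coordinate, we have $0\le\delta L_i\le L_0$. Together with (2), this gives
$$\delta\sum_{i=1}^Nw_iL_i^2\;\le\;L_0\sum_{i=1}^Nw_iL_i\;=\;(w_0+S)L_0-w_0L_0^2.$$
Let $V_i:=\mathbb E_t[(1-L_i)^2]$. By (IW), $\mathbb E_t[L_i]=1$, and so $\mathbb E_t[L_i^2]=1+V_i$. Taking expectations above yields
$$\delta\sum_{i=1}^Nw_i(1+V_i)\le S-w_0V_0.$$
As $\delta\le1$, it follows that $\delta\sum_{i=0}^Nw_iV_i\le S$. Finally, $\mathbb E_t[r_i^2]\le C^2V_i$. $\square$

The tax is chosen to pay for exactly this bound.

**Lemma 3.2 (Potential).** *Algorithm 1 satisfies*
$$\mathcal R(\mu^c)\le1\qquad\text{and}\qquad\max_{\mu\in\mathcal P}\mathcal R(\mu)\le1+\frac{\log(N/\eta)}{\eta}+\frac{\eta C^2T}{\delta}.$$

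*Proof.* Let $\Phi^t$ be the total weight at the end of round $t$, so that $\Phi^0=1+\eta$. Undoing the tax of round $t$ shows that $\Phi^{t-1}=w_0+(1+\lambda)S$. Since $\eta r_i\le\eta C\le1$, we may apply $e^y\le1+y+y^2$. By (2) and Lemma 3.1,
$$\mathbb E_t[\Phi^t]=\mathbb E_t\Big[\sum_{i=0}^Nw_ie^{\eta r_i}\Big]\le w_0+S+\eta^2\sum_{i=0}^Nw_i\,\mathbb E_t[r_i^2]\le w_0+S+\lambda S=\Phi^{t-1}.$$
Hence $\mathbb E[\Phi^T]\le1+\eta\le e^\eta$.

The final weight of $v_i$ is $\kappa_i\exp\big(\eta\sum_tr^t(v_i)\big)$, where
$$\kappa_0=1,\qquad\kappa_i=\frac\eta N(1+\lambda)^{-T}\ge\frac\eta Ne^{-\lambda T}\quad(i\in[N]).$$
This weight is at most $\Phi^T$, and $\mathbb E\big[\sum_tr^t(v_i)\big]=\mathcal R(v_i)$ by (IW). Jensen's inequality therefore gives $\kappa_ie^{\eta\mathcal R(v_i)}\le e^\eta$, that is,
$$\mathcal R(v_i)\le1+\frac{\log(1/\kappa_i)}{\eta}.$$
For $i=0$, this is the first claim. For $i\in[N]$, it gives the second, because the affine function $\mathcal R$ attains its maximum over $\mathcal P$ at a pure strategy. $\square$

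*Proof of Theorem 3.1.* Apply Lemma 3.2 with $N=A$, $C=1$ and $\eta=\sqrt{\delta/T}\le1$. $\square$

## 4 Extensive-Form Games

We use the model of Müller et al. (2025). Each round is an episode of $H$ steps on a finite state space. At step $h$, the game is in a state $s_h$, of which Alice sees only the information set (infoset) $x_h\in\mathcal X$, where $|\mathcal X|=X$. She draws $a_h\in[A]$ from her policy $\pi(\cdot\mid x_h)$, and Bob draws $b_h$ from his policy at his own infoset. The triple $(s_h,a_h,b_h)$ determines the law of Alice's cost $u_h\in[-1,1]$ and of the next state.

Alice observes $(x_h,a_h,u_h)_{h\in[H]}$. She has *perfect recall*: each infoset occurs at only one step, and it determines all her earlier infosets and actions.

### 4.1 From EFGs to Online Linear Minimization

Let $\mathcal Z=\mathcal X\times[A]$. A policy $\pi$ is represented by its sequence form
$$\mu_\pi(x_h,a_h):=\prod_{j=1}^h\pi(a_j\mid x_j),$$
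where the product runs along Alice's unique history ending in $(x_h,a_h)$. These vectors form the *treeplex* $\mathcal T$. It is the convex set of all $\mu\ge0$ for which $\sum_a\mu(x,a)$ equals the value of $\mu$ at the pair preceding $x$, or equals $1$ if $x$ occurs at the first step. Alice plays a positive $\mu\in\mathcal T$ through the policy $\pi(a\mid x)\propto\mu(x,a)$.

The pure strategies are the sequence forms $v_\sigma$ of the $N=A^X$ deterministic policies $\sigma\colon\mathcal X\to[A]$, listed with repetitions. Their convex hull is $\mathcal T$, because $\mu_\pi$ is the mean of $v_\sigma$ when the actions $\sigma(x)\sim\pi(\cdot\mid x)$ are drawn independently.

Against Bob's policy in round $t$, the expected total cost of $v\in\mathcal T$ is linear in $v$, as (3) below shows. We denote it by $\langle v,c^t\rangle$. From her trajectory, Alice keeps only the last pair and the shifted total cost:
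$$z^t:=(x_H^t,a_H^t),\qquad\ell^t:=H+\sum_{h=1}^Hu_h^t\in[0,2H].$$

**Lemma 4.1.** *This feedback satisfies (IW), with $C=2H$.*

*Proof.* Fix Bob's policy in round $t$. Consider a play $\omega=(s_h,a_h,b_h)_{h\in[H]}$, and let $z(\omega)$ be Alice's last pair in it. If Alice uses $v$, the probability of $\omega$ is a product of her action probabilities, Bob's action probabilities and chance probabilities. By perfect recall, her factors multiply to $v(z(\omega))$. Thus
$$\mathbb P_v(\omega)=v(z(\omega))\,q(\omega),\tag{3}$$
where $q$ does not depend on $v$. So $L^t(v)$ is the likelihood ratio $\mathbb P_v(\omega)/\mathbb P_{\mu^t}(\omega)$ of the whole play. Since $\mu^t$ is positive, $\mathbb P_{\mu^t}$ charges every play that $\mathbb P_v$ does, and $\mathbb E_t[L^t(v)]=1$.

The mean of $\ell^t$ given $\omega$ does not depend on Alice's policy. The same change of measure therefore gives $\mathbb E_t[\ell^tL^t(v)]=H+\langle v,c^t\rangle$. Subtracting this from $\mathbb E_t[\ell^t]=H+\langle\mu^t,c^t\rangle$ proves the second identity. $\square$

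### 4.2 Upper Bound

**Theorem 4.1.** *Let $\delta\in(0,1/A]$, and let $\mu^c\in\mathcal T$ satisfy $\mu^c(x,a)\ge\delta$ for all $x,a$. Against any, possibly adaptive, policies of Bob, Algorithm 1 with $\eta=\frac1{2H}\min\{1,\sqrt{\delta X/T}\}$ satisfies*
$$\mathcal R(\mu^c)\le1\qquad\text{and}\qquad\max_{\mu\in\mathcal T}\mathcal R(\mu)\le1+2H\sqrt{XT/\delta}\,\Big(1+\log\big(2AH\sqrt{T/\delta}\big)\Big).$$

Up to logarithms, this improves on Theorem 4.1 of Müller et al. (2025) by a factor of $\sqrt{H/\delta}$. The $A^X$ weights need not be stored: Appendix A implements each round with $O(XA)$ operations.

*Proof.* By Lemma 4.1, Lemma 3.2 applies with $N=A^X$ and $C=2H$. In particular, $\mathcal R(\mu^c)\le1$.

If $T<\delta X$, the trivial bound $\mathcal R(\mu)\le2HT\le2H\sqrt{XT}$ suffices. Otherwise $\eta=\sqrt{\delta X/T}/(2H)$, and so
$$\frac X\eta=\frac{\eta C^2T}{\delta}=2H\sqrt{XT/\delta},\qquad\log\frac N\eta\le X\log\frac A\eta\le X\log\big(2AH\sqrt{T/\delta}\big).$$
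Substituting these into Lemma 3.2 gives the claim. $\square$

## 5 Conclusion

When the comparator supports every action, the variance of importance weighting can be charged entirely to the weight that Alice places on other strategies. A fixed tax on that weight turns the standard potential of exponential weights into a supermartingale. This yields both constant regret against the comparator and $\tilde O(\sqrt T)$ regret against every strategy, in normal and in extensive form.

## A Exponential Weights over the Treeplex

This appendix concerns running time only. It uses the standard dynamic program for exponential weights over pure strategies (see Farina et al., 2022). As in Müller et al. (2025), Alice knows the tree of her own infosets.

Fix a round $t$ and let $G(z):=\sum_{j<t}\ell^j\,\mathbf 1\{z^j=z\}/\mu^j(z)$. Then $\sum_{j<t}r^j(v)=\sum_{j<t}\ell^j-\langle v,G\rangle$. Up to a common factor, the weights in Step 2 are therefore
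$$w_0=e^{-\eta\langle\mu^c,G\rangle},\qquad w_\sigma=\eta(1+\lambda)^{-t}A^{-X}e^{-\eta\langle v_\sigma,G\rangle}.$$

Let $\mathrm{ch}(x,a)$ be the set of infosets that immediately follow $(x,a)$. Working from the last step to the first, compute
$$F(x,a):=e^{-\eta G(x,a)}\prod_{x'\in\mathrm{ch}(x,a)}F(x'),\qquad F(x):=\frac1A\sum_aF(x,a),\qquad\hat\pi(a\mid x):=\frac{F(x,a)}{A\,F(x)}.$$
Let $F_0$ be the product of $F(x)$ over the infosets of the first step.

**Lemma A.1.** *We have $S=\eta(1+\lambda)^{-t}F_0$ and $\mu^t=(w_0\mu^c+S\mu_{\hat\pi})/(w_0+S)$.*

*Proof.* Draw the actions $\sigma(x)\sim\pi(\cdot\mid x)$ independently. Then $v_\sigma$ equals a given pure strategy $v$ with probability $\prod_{(x,a):\,v(x,a)=1}\pi(a\mid x)$. The ratio of this probability under $\hat\pi$ to its value under the uniform policy is
$$\prod_{(x,a):\,v(x,a)=1}\frac{F(x,a)}{F(x)}=\frac{e^{-\eta\langle v,G\rangle}}{F_0},$$
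since each $F(x)$ beyond the first step cancels against its copy in the preceding pair. Averaging this ratio over a uniform $\sigma$, first alone and then multiplied by $v_\sigma$, gives
$$A^{-X}\sum_\sigma e^{-\eta\langle v_\sigma,G\rangle}=F_0,\qquad A^{-X}\sum_\sigma e^{-\eta\langle v_\sigma,G\rangle}v_\sigma=F_0\,\mu_{\hat\pi}.$$
Multiplying by $\eta(1+\lambda)^{-t}$ yields the formula for $S$ and shows that $\sum_\sigma w_\sigma v_\sigma=S\mu_{\hat\pi}$. $\square$

One backward pass computes $F$ and $\hat\pi$, and one forward pass computes $\mu_{\hat\pi}$. Each round thus takes $O(XA)$ arithmetic operations and exponentiations.
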